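# How Many Features Does Beam Search Need to Fit Its Training Plans? A Sharp Threshold for Wide Beams on Gaussian Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many features a linear heuristic needs in order to keep a given set of training plans on the beam, and whether a wider beam lowers this number. We study $m$ complete $A$-ary search trees of depth $T$, with Gaussian features that add along paths. One feature favors the training plans by $\mu$ standard deviations per step, and the others are noise. For every width $b$ above a sufficiently large constant, we prove a sharp threshold at

$$2\ln A-\mu^2-\frac{2\ln b}{T}$$

features per training step. With high probability, no weight vector fits the plans below this threshold, while above it the Perceptron-style learner LaSO\* converges after $O(mT^2)$ mistakes. In this model a wider beam can therefore make fitting impossible. On binary trees with $\mu=0$, a wide beam of subexponential width needs asymptotically $4\ln 2\approx 2.77$ times as many features as greedy search, and it breaks even only near width $2^{0.64T}$.

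## 1 Introduction

Xu, Fern and Yoon [2007] learn planning heuristics by requiring that one given plan for each training problem stay on the beam of a breadth-first beam search. Their algorithm LaSO\*, adapted from [Daumé III and Marcu, 2005], converges when some weight vector has a suitable *beam margin*. Its mistake bound improves with the width, which they read as a trade between search and learning. They also point out a danger. A planning problem has many equally good solutions, so the choice of training plan is partly arbitrary, and there may be no weights that reproduce it.

These two remarks lead to a question. Arbitrary choices have to be memorized, and memorizing takes features. How many does it take, and can beam width replace them?

Later work on learning for beam search does not address this. Deciding whether suitable weights exist is NP-complete in general, and the convergence theorems assume that they do [Xu and Fern, 2007; Xu *et al.*, 2009]. Regret bounds compare a learner with the best available weights [Negrinho *et al.*, 2018]. It is known that a *fixed* heuristic can do worse with a wider beam [Lemons *et al.*, 2022], but here the weights may be chosen afresh for each width.

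For a single decision, ours is the storage capacity question of Cover [1965] and Gardner [1988]. Barnfield *et al.* [2026] recently studied it for linear associative memories, under top-1 retrieval and under a convex certificate for top-$k$ retrieval. In those problems the competitors of the target are fixed in advance, so a longer list can only help. In beam search the weights determine which competitors are generated, and the set of successful weights need not be convex.

For fixed weights, beam search on a random tree is a branching random walk with selection. Its speed is well understood [Bérard and Gouéré, 2010; Legrand and Maillard, 2024], and abnormally slow runs of a continuous-time version have been studied in physics [Meerson and Sasorov, 2024]. A learner, however, chooses its weights after seeing the trees. It might protect the training plans by steering the rest of the beam into poor subtrees.

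Our contribution is the exact first-order threshold for wide beams on trees with additive Gaussian features. It holds uniformly in the number of problems and in their depth. The main step shows that no choice of weights slows a wide beam appreciably. We also show that a suitable beam margin appears at the same threshold, so in this model the sufficient condition of Xu *et al.* is asymptotically necessary.

Section 2 gives the model and Section 3 the greedy baseline. Section 4 states the main theorem, and Sections 5 and 6 prove it. We then compare beam widths and conclude.

## 2 Fitting Training Plans

**Search Spaces.** The training set consists of $m$ complete $A$-ary trees of depth $T$, with $A\ge2$. Let $D_{ij}$ be the set of nodes at depth $j$ in tree $i$. Each tree has a target path $n^*_{i0},\dots,n^*_{iT}$, so there are $N=mT$ target edges. We write $\mathbf 1$ for their indicator vector among all edges. For a vector $\xi$ of edge scores, the *score* $S_\xi(n)$ is the sum of $\xi$ along the path from the root to $n$.

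**Features.** There are $d=\lceil\alpha N\rceil$ features, where $\alpha>0$. Let $G$ have one row per edge, $d$ columns, and independent standard Gaussian entries. Let $\Phi$ be $G$ with $\mu\mathbf 1$ added to its first column, where $\mu\ge0$. The feature vector $F(n)$ is minus the sum of the rows of $\Phi$ along the path to $n$. Thus

$$w\cdot F(n)=-S_{\Phi w}(n),$$

and a low heuristic value is a high score. The first feature plays the part of an imperfect hand-made heuristic. The case $\mu=0$ models a choice among equally good plans that is unrelated to the features.

**Beam Search.** The beam $B_{i0}$ is the root of tree $i$. The children of $B_{i,j-1}$ are the *candidates* at depth $j$. The $\min(b,A^j)$ highest-scoring candidates form $B_{ij}$, and the rest are *pruned*. Ties go against the target and are otherwise broken by any rule. A vector $w$ is *consistent at width $b$* if $n^*_{ij}\in B_{ij}$ for all $i,j$. We always take $b<A^T$, so $w=0$ is not consistent.

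**Learning.** LaSO\* starts from $w=0$ and cycles through the trees. When the target is pruned, it adds to $w$ a fixed positive multiple of the difference between the beam's mean feature vector and the target's. It then restarts the beam from the target. It *converges* if it completes a pass with no mistake, in which case its weights are consistent.

**Definition 1** [Xu *et al.*, 2007]**.** *A vector $w$ has beam margin $(b',\delta_1,\delta_2)$ if, for all $i,j$, the difference $w\cdot F(n)-w\cdot F(n^*_{ij})$ is at least $-\delta_2$ for every $n\in D_{ij}$, and is at least $\delta_1$ for all but at most $b'$ of these nodes.*

Let $R$ be the maximum of $\|F(n)-F(n^*_{ij})\|$ over all $i,j$ and $n\in D_{ij}$. Theorem 1 of [Xu *et al.*, 2007] says that if a unit vector has beam margin $(b',\delta_1,\delta_2)$ and $b>(1+\delta_2/\delta_1)b'$, then LaSO\* makes at most

$$\left(\frac{bR}{\delta_1(b-b')-\delta_2b'}\right)^2\tag{1}$$

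mistakes.

**Gaussian Tools.** The letters $g,g',z$ denote independent standard Gaussian vectors. If $f$ is $\beta$-Lipschitz, each tail of $f(g)-\mathbb Ef(g)$ beyond $t$ has probability at most $e^{-t^2/2\beta^2}$. An $M\times d$ standard Gaussian matrix has operator norm above $\sqrt M+\sqrt d+t$ with probability at most $e^{-t^2/2}$. See [Vershynin, 2018] for concentration, nets and Dudley's inequality.

## 3 Fitting Plans with Greedy Search

At width 1 the consistent weights form a convex cone, and established methods apply [Gordon, 1988; Amelunxen *et al.*, 2014]. For $A=2$ the result of this section is the threshold of Cover [1965] when $\mu=0$, and the separability threshold for a Gaussian mixture otherwise [Deng *et al.*, 2022]. We include it as a baseline, together with a lemma needed later.

We use the Gaussian min-max theorem [Thrampoulidis *et al.*, 2014, Theorem II.1 and Eq. (21)]. Let $G'$ be a standard Gaussian matrix, let $x$ and $y$ range over compact sets, and let $\chi$ be continuous. Put

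$$V=\min_x\max_y\,[\,y\cdot G'x+\chi(x,y)\,],\qquad V'=\min_x\max_y\,[\,\|x\|\,g'\cdot y+\|y\|\,z\cdot x+\chi(x,y)\,].$$

Then $\Pr(V<t)\le2\Pr(V'\le t)$. If both sets are convex and $\chi$ is convex-concave, then also $\Pr(V>t)\le2\Pr(V'\ge t)$.

**Lemma 1.** *Let $K$ be a nonempty closed convex set of edge-score vectors, let $z\in\mathbb R^{d-1}$, and write $\sigma=\sqrt{1-a^2}$.*

*(i) For each $a\in[0,1)$, the probability that no $w$ with $\|w\|\le1$ has $\Phi w\in K$ is at most*
$$2\Pr\big(\operatorname{dist}(g+a\mu\mathbf 1,K)>\sigma\|z\|\big).$$

*(ii) If $K$ is a cone, the probability that some unit $w$ has $\Phi w\in K$ is at most*
$$4\Pr\big(\exists a\in[-1,1]:\ \operatorname{dist}(ag+\sigma g'+a\mu\mathbf 1,K)\le\sigma\|z\|\big).$$

*Proof.* Condition on the first column $\phi=g+\mu\mathbf 1$ of $\Phi$. Let $G'$ hold the other columns, and write $w=(a,x)$.

For (i), first let $K$ be compact. Take $\|x\|\le\sigma$, $\|y\|\le1$ and $\chi=a\,y\cdot\phi-\max_{\xi\in K}y\cdot\xi$. Then $V=\min_x\operatorname{dist}(\Phi w,K)$. The choice $x=-\sigma z/\|z\|$ gives $V'\le(\operatorname{dist}(a\phi+\sigma g',K)-\sigma\|z\|)_+$. Let $t\downarrow0$, and note that $ag+\sigma g'$ is standard Gaussian. For general $K$, intersect with growing balls.

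For (ii), take $\|x\|\le1$ and $a=\pm\sqrt{1-\|x\|^2}$, treating the two signs separately. Let $y$ range over the vectors of norm at most 1 in the polar cone of $K$, and let $\chi=a\,y\cdot\phi$. Again $V=\min_x\operatorname{dist}(\Phi w,K)$, and now $V'\ge\min_a[\operatorname{dist}(a\phi+\sigma g',K)-\sigma\|z\|]$. Let $t\downarrow0$. □

Let $Q=\{y\in\mathbb R^A:y_1=\max_\ell y_\ell\}$, and define

$$\psi(x)^2=\mathbb E\operatorname{dist}(g+xe_1,Q)^2,\qquad \alpha_1(\mu)=\inf_{0\le a<1}\frac{\psi(a\mu)^2}{1-a^2}.$$

**Theorem 1.** *Fix $A,\mu,\alpha$ and let $N\to\infty$. With probability tending to one, LaSO\* converges at width 1 if $\alpha>\alpha_1(\mu)$, and no vector is consistent at width 1 if $\alpha<\alpha_1(\mu)$. Moreover $0<\alpha_1(\mu)\le\alpha_1(0)<2\ln A$, and $\alpha_1(0)=1/2$ when $A=2$.*

*Proof.* Let $K$ require that the $A$ edge scores below each non-leaf target node lie in $Q$, with the target edge listed first. Squared distance to $K$ is a sum over these $N$ nodes. By the uniform law of large numbers,

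$$N^{-1/2}\operatorname{dist}(ag+\sigma g'+a\mu\mathbf 1,K)\to\psi(a\mu)$$

uniformly in $a$. Also $N^{-1/2}\|z\|\to\sqrt\alpha$. The function $\psi$ is continuous, positive and nonincreasing.

If $\alpha>\alpha_1(\mu)$, then $\psi(a\mu-\delta)<\sigma\sqrt\alpha$ for some $a\in[0,1)$ and $\delta>0$. Lemma 1(i), applied to $K+\delta\mathbf 1$, gives a consistent vector. At width 1, LaSO\* is the Perceptron on a finite set of sibling differences, which this vector strictly separates, so it converges. If $\alpha<\alpha_1(\mu)$, then $\psi(a\mu)>\sigma\sqrt\alpha$ on all of $[-1,1]$, and Lemma 1(ii) applies.

Clearly $\psi(\mu)^2\le\alpha_1(\mu)\le\psi(0)^2=\alpha_1(0)$, and $\psi(0)^2=1/2$ when $Q$ is a half-plane. In general $Q$ has Gaussian measure $1/A$. The transport inequality of Talagrand [1996] bounds the squared Wasserstein distance from the Gaussian by twice the relative entropy. It therefore couples $g$ with a Gaussian $Y$ conditioned on $Q$ so that $\mathbb E\|g-Y\|^2\le2\ln A$. Almost surely $Y$ is interior to $Q$, so $\operatorname{dist}(g,Q)\le\|g-Y\|$, strictly when $g\notin Q$. Hence $\psi(0)^2<2\ln A$. □

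## 4 Fitting Plans with a Wide Beam

We now state the main result. It allows a single very deep tree or many shallower ones, and any width from a large constant up to the size of the last level.

**Theorem 2.** *Fix $A\ge2$, $\mu\ge0$, $\alpha>0$ and $\varepsilon>0$. There are constants $b_0,C,c>0$, depending only on these, such that whenever $m\ge1$ and $b_0\le b<A^T$, the following holds with probability at least $1-e^{-cN}$.*

*(a) If $\alpha+\mu^2+\frac{2\ln b}{T}\ge2\ln A+\varepsilon$, then some unit vector has a beam margin with $b\ge2(1+\delta_2/\delta_1)b'$, and LaSO\* converges at width $b$ after at most $CmT^2$ mistakes.*

*(b) If $\alpha+\mu^2+\frac{2\ln b}{T}\le2\ln A-\varepsilon$, then no weight vector is consistent at width $b$.*

The theorem compares two speeds,

$$s=\sqrt{\alpha+\mu^2}\qquad\text{and}\qquad\rho=\sqrt{\tfrac2T\ln(A^T/b)}.$$

Roughly, $s$ is the largest average score per step that a unit vector can give the targets. The speed $\rho$ is the one at which the bottom of a wide beam advances. It satisfies

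$$Ae^{-\rho^2/2}=b^{1/T}.\tag{2}$$

**Conventions.** Put $v=\sqrt{2\ln A}$, so that $\rho\le v$, and let

$$\gamma=\min\Big\{\frac12,\ \frac\alpha s,\ \frac{\varepsilon}{6(s+v)}\Big\}.$$

Then $s\ge\rho+6\gamma$ in case (a), and $s\le\rho-6\gamma$ in case (b). Constants depend only on $A,\mu,\alpha,\varepsilon$, and $b_0$ is chosen last. Since $N\ge T>\log_Ab$, a large $b_0$ makes $T$ and $N$ large too. "With high probability" means with probability at least $1-e^{-cN}$ for a constant $c>0$.

## 5 Convergence of LaSO\* Above the Threshold

We find a convex condition that implies a beam margin, and show that it can be met. Put $\lambda=\rho+\gamma$, $q=\rho+2\gamma$ and $h=b/\ln^2b$. Define

$$W_{ij}(\xi)=\sum_{n\in D_{ij}}e^{\lambda(S_\xi(n)-S_\xi(n^*_{ij}))},\qquad K=\{\xi:W_{ij}(\xi)\le h\text{ for all }i,j\}.$$

The set $K$ is closed and convex. In each exponent, a target edge has coefficient $0$ or $-\lambda$, and any other edge has coefficient $0$ or $\lambda$. So every $W_{ij}$ is nonincreasing in the target edges and nondecreasing in the others. In particular $K+t\mathbf 1\subseteq K$ for $t\ge0$.

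**Lemma 2.** *For each constant $\kappa>0$, if $b_0$ is large enough then $\Pr(g+q\mathbf 1\in K)\ge e^{-\kappa N}$.*

*Proof.* Fix $i$ and $j\ge1$. Let $X_\ell$ be the sum of $g$ over the last $\ell$ edges leading to $n^*_{ij}$. Apply the maximal inequality to the martingale $e^{-2\gamma X_\ell-2\gamma^2\ell}$. For any $y>0$, with probability at least $1-e^{-2\gamma y}$,

$$q\ell+X_\ell\ge\lambda\ell-y\qquad\text{for all }\ell\le j.$$

Condition on target scores with this property. At most $A^\ell$ nodes of $D_{ij}$ leave the target path exactly $\ell$ levels higher, and their last $\ell$ edges are non-target edges. By (2), the conditional mean of $W_{ij}(g+q\mathbf 1)$ is at most

$$e^{\lambda y}\sum_{\ell=0}^T\big(Ae^{-\lambda^2/2}\big)^\ell\le e^{\lambda y}\sum_{\ell=0}^Tb^{\ell/T}e^{-\gamma^2\ell/2}.$$

Let $\nu=\gamma^2/(4\ln A)<1$. As $T>\log_Ab$, we have $b^{\ell/T}e^{-\gamma^2\ell/4}\le b^{(1-\nu)\ell/T}\le b^{1-\nu}$. Markov's inequality gives

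$$\Pr(W_{ij}>h)\le e^{-2\gamma y}+\frac{e^{(v+\gamma)y}}{1-e^{-\gamma^2/4}}\;b^{-\nu}\ln^2b.$$

Choose $y$ and then $b_0$ so that this is at most $1-e^{-\kappa}$.

After negating the non-target coordinates, all $N$ events $\{W_{ij}\le h\}$ are increasing events of independent variables. Such events are positively correlated [Harris, 1960], so their intersection has probability at least $e^{-\kappa N}$. □

*Proof of Theorem 2(a).* Take $\kappa=\gamma^2/32$. The function $\operatorname{dist}(g+q\mathbf 1,K)$ is 1-Lipschitz and vanishes with probability at least $e^{-\kappa N}$. Its mean is therefore at most $\gamma\sqrt N/4$, and with high probability it is at most $\gamma\sqrt N/2$.

Take $a=\mu/s$ and $\sigma=\sqrt\alpha/s$. Since $q\le s-\gamma$ and $\gamma\le\alpha/s$, we have $(q-a\mu)_+\le\alpha/s-\gamma$. Also $\sigma\|z\|$ concentrates around $(\alpha/s)\sqrt N$. So with high probability

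$$\operatorname{dist}(g+a\mu\mathbf 1,K)\le(q-a\mu)_+\sqrt N+\frac\gamma2\sqrt N\le\Big(\frac\alpha s-\frac\gamma2\Big)\sqrt N\le\sigma\|z\|.$$

By Lemma 1(i), with high probability some $w$ with $\|w\|\le1$ has $\Phi w\in K$. This $w$ is nonzero, because $W_{iT}(0)=A^T>h$.

A node that scores more than $S_{\Phi w}(n^*_{ij})-1$ contributes more than $e^{-\lambda}$ to $W_{ij}$. So each level has at most $b'=\lfloor e^\lambda h\rfloor$ such nodes. No node outscores the target by more than $(\ln h)/\lambda\le(\ln b)/\gamma$. Hence $w/\|w\|$ has beam margin $(b',\delta_1,\delta_2)$ with $\delta_1=1/\|w\|\ge1$ and $\delta_2/\delta_1=(\ln b)/\gamma$. For large $b_0$,

$$\Big(1+\frac{\delta_2}{\delta_1}\Big)b'\le\Big(1+\frac{\ln b}\gamma\Big)\frac{e^{v+\gamma}\,b}{\ln^2b}\le\frac b2 .$$

The bound (1) is then at most $4R^2$.

Each $F(n)-F(n^*_{ij})$ is Gaussian, with mean of norm at most $\mu T$ and covariance at most $2T$ times the identity. A union bound over at most $2mA^T$ nodes gives $R\le\mu T+O(\sqrt{TN})$ with high probability. Thus $R^2=O(mT^2)$. □

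## 6 Inconsistency Below the Threshold

Let the *cutoff* $\theta_{ij}$ be the lowest score in $B_{ij}$. We show that the final cutoffs average nearly $\rho T$ or more, for all unit vectors at once. We treat the start of the search and its later progress separately. Let $L=\lceil\log_Ab\rceil$ be the first depth at which the beam has $b$ nodes.

**Fast Paths.** Put $p=\rho-\gamma$, so that $\gamma<p<v$. Call a downward path *fast* if, for every $u$, its first $u$ edges have total score at least $pu$. A concatenation of fast paths is fast. Let $\Lambda$ be the expected number of fast paths of length $k$ from a given node, under standard Gaussian scores.

If $k$ numbers have a nonnegative sum, then some cyclic shift of them has all partial sums nonnegative. Hence $\Lambda\ge A^kk^{-1}\Pr(Z\ge p\sqrt k)$ for a standard normal $Z$. This probability is at least a constant times $e^{-p^2k/2}/(1+v\sqrt k)$, and (2) gives $Ae^{-p^2/2}\ge b^{1/T}e^{\gamma^2/2}$. We can therefore fix a constant $k$ such that

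$$\Lambda\ge\big(b^{1/T}e^{\gamma^2/4}\big)^k\ge2.\tag{3}$$

Comparing a beam with paths that stay above a line is a standard device for branching random walks with selection; see [Bérard and Gouéré, 2010], which builds on [Pemantle, 2009]. We use it in the following form.

**Lemma 3.** *Suppose that $b$ distinct nodes of $D_{it}$ descend from nodes of $B_{ij}$, where $j<t$. Suppose that at every depth $u\in(j,t]$, the paths to them have score at least $\ell(u)$. Then $\theta_{iu}\ge\ell(u)$ for some $u\in(j,t]$ with $u\ge L$.*

*Proof.* If some node on these paths is missing from the beam, take the first depth $u>j$ where this happens. That node was a candidate, so $B_{iu}$ consists of $b$ nodes that score at least as high. Otherwise $B_{it}$ consists of the $b$ given nodes, and we take $u=t$. □

**The Start of the Search.** The learner can influence any one subtree substantially. Averaging over many disjoint subtrees removes most of this influence.

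**Lemma 4.** *With high probability, for every unit $w$ there are depths $u_i\in[L,T]$ such that the search under $\Phi w$ satisfies $\sum_i(\theta_{iu_i}-pu_i)\ge-\gamma N$.*

*Proof.* Let $r$ be a constant to be chosen, and take $b_0\ge A^r$, so that $B_{ir}=D_{ir}$. Put $J=\lfloor(T-r)/k\rfloor$ and $t=r+Jk$. By (3) and $b^{1/T}\le A$, for large $T$,

$$A^{t-r}\ge\Lambda^J\ge b\,e^{\gamma^2T/4}\big(Ae^{\gamma^2/4}\big)^{-(r+k)}\ge2b.$$

For $n\in D_{ir}$, let $Y_n(\xi)$ be the largest $y$ for which $b$ distinct paths from $n$ to depth $t$ gain at least $y+p(u-r)$ by each depth $u\in(r,t]$. This is a maximum of minima of $\sqrt T$-Lipschitz affine functions. So $Y_n$ is $\sqrt T$-Lipschitz, and it depends only on the edges below $n$.

Under standard Gaussian scores, concatenations of fast paths of length $k$ from $n$ form a Galton–Watson process. Its offspring mean is $\Lambda\ge2$, and its offspring variance is at most $A^k\Lambda$. The size $Z_J$ of generation $J$ thus satisfies

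$$\frac{\mathbb EZ_J^2}{\Lambda^{2J}}\le1+\frac{A^k\Lambda}{\Lambda(\Lambda-1)}\le2A^k.$$

The Paley–Zygmund inequality gives $\Pr(Y_n\ge0)\ge\Pr(Z_J\ge\Lambda^J/2)\ge1/(8A^k)$. By concentration, $\mathbb EY_n(g)\ge-\sqrt{2T\ln(8A^k)}$.

Now define

$$f(\xi)=\sum_{i=1}^mA^{-r}\sum_{n\in D_{ir}}\big(S_\xi(n)+Y_n(\xi)\big).$$

An edge at depth $u\le r$ has coefficient $A^{-u}$ in $f$, and the $Y_n$ depend on disjoint sets of deeper edges. So $f$ is $\beta$-Lipschitz with

$$\beta^2\le m\sum_{u\ge1}A^{-u}+mA^{-r}T\le N\big(T^{-1}+A^{-r}\big).$$

We make this uniform in $w$ by an observation of Schechtman [2006]. For unit vectors $w,w'$, the vectors $x=(w+w')/2$ and $x'=(w-w')/2$ are orthogonal, so $Gx$ and $Gx'$ are independent. Given $Gx$, the two values $f(Gx\pm Gx')$ have the same mean and concentrate around it at scale $\beta\|x'\|$. So $f(Gw)-f(Gw')$ is sub-Gaussian at scale $O(\beta\|w-w'\|)$. Dudley's inequality gives, with high probability,

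$$\sup_{\|w\|=1}|f(Gw)-\mathbb Ef(g)|=O\big(\beta(\sqrt d+\sqrt N)\big).$$

Since $\|\Phi w-Gw\|\le\mu\sqrt N$, every unit $w$ then has

$$f(\Phi w)\ge-N\sqrt{2\ln(8A^k)/T}-C_1N\sqrt{T^{-1}+A^{-r}},$$

where $C_1$ depends only on $\alpha$ and $\mu$.

In each tree, apply Lemma 3 to the $b$ paths below the node that maximizes $S_{\Phi w}(n)+Y_n(\Phi w)$. A maximum is at least an average, so we obtain depths $u_i\ge L$ with $\sum_i(\theta_{iu_i}-pu_i)\ge f(\Phi w)-Nvr/T$. Choose $r$ large, and then $b_0$. □

**Later Progress.** The next definition records the places where a full beam fails to advance.

**Definition 2 (Stall).** *A pair $(i,j)$ with $L\le j\le T-k$ is a $\tau$-stall if $\theta_{i,j+u}<\theta_{ij}+pu-\tau$ for all $u=1,\dots,k$.*

For fixed weights, stalls are very unlikely. A net of weight vectors does not by itself extend this to all weights, because an arbitrarily small change in $w$ can change a beam and everything explored after it. We show that the search under $w$ is reproduced exactly by the scores of a nearby net point, plus a small correction from a short list. Put $M=AbN$, which bounds the number of edges explored.

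**Lemma 5.** *For each constant $\kappa>0$, if $b_0$ is large enough then with high probability the following holds for every unit $w$. The search under $\Phi w$ has at most $\kappa N$ $\gamma$-stalls, and the vector of scores of its explored edges has norm at most $5\sqrt M$.*

*Proof.* *Step 1: fixed scores.* Run the search on standard Gaussian scores $g$. Fix $(i,j)$ with $L\le j\le T-k$, and condition on the edges down to depth $j$. The number of fast paths of length $k$ from $B_{ij}$ is a sum of $b$ independent variables in $[0,A^k]$, with total mean at least $2b$. By Chernoff's bound it is below $b$ with probability at most $e^{-b/(4A^k)}$. If it is at least $b$, then Lemma 3 shows that $(i,j)$ is not a 0-stall.

Whether $(i,j)$ is a 0-stall is determined by tree $i$ down to depth $j+k$. Among more than $\kappa N$ stalls, more than $\kappa N/k$ share the same $j$ modulo $k$. Successive conditioning and a union bound over at most $2^N$ such sets give

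$$\Pr(\text{more than }\kappa N\text{ 0-stalls under }g)\le2^Ne^{-c_1bN},\qquad c_1=\frac{\kappa}{4kA^k}.\tag{4}$$

*Step 2: trajectories.* A *trajectory* $\mathcal B$ is any choice of sets $B_{ij}$, starting from the roots, in which $B_{ij}$ consists of $\min(b,A^j)$ children of $B_{i,j-1}$. Let $E=E(\mathcal B)$ be the set of edges leading to its candidates. Then $|E|\le M$, and there are at most $2^M$ trajectories.

Let $\mathcal C_{\mathcal B}\subseteq\mathbb R^E$ be the set of scores under which two things hold: at every level, each kept candidate strictly outscores each pruned one, and there are more than $\kappa N$ 0-stalls. The events $\{g_E\in\mathcal C_{\mathcal B}\}$ are disjoint, so (4) gives

$$\sum_{\mathcal B}\Pr(g_E\in\mathcal C_{\mathcal B})\le2^Ne^{-c_1bN}.\tag{5}$$

Fix $\tau=\min\{\gamma,c_1/(50A)\}\le1/2$. Take $b_0$ so large that $d\le M$ and $\mu\sqrt N\le\tau^3\sqrt M$. With probability at least $1-2^Me^{-2M}$, the rows of $G$ indexed by $E$ satisfy

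$$\|G_E\|_{\rm op}\le4\sqrt M\qquad\text{for every trajectory.}\tag{6}$$

This already gives the norm bound in the lemma.

*Step 3: rounding.* Fix a $\tau^3$-net of the unit sphere with at most $(3/\tau^3)^d$ points. Suppose that (6) holds, and that the search under some unit $w$ follows a trajectory $\mathcal B$ with more than $\kappa N$ $\gamma$-stalls. Let $w_0$ be a net point nearest to $w$. Put $\xi^0=(Gw_0)_E$ and $\zeta=(\Phi w)_E-\xi^0$. Then

$$\|\xi^0\|\le4\sqrt M,\qquad\|\zeta\|\le5\tau^3\sqrt M.$$

The errors $\zeta$ may accumulate along long paths, so we round their path sums. For $U\in[0,\tau)$, define $\omega\in(\tau\mathbb Z)^E$ by requiring

$$S_\omega(n)=\tau\big\lfloor(S_\zeta(n)+U)/\tau\big\rfloor$$

for every candidate $n$. This formula gives 0 at the roots, as it should. We have $|\omega_e|\le|\zeta_e|+\tau$, and

$$S_{\Phi w}(n)-S_{\xi^0+\omega}(n)\in[-U,\tau-U)\qquad\text{for every candidate }n.\tag{7}$$

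For uniform $U$ the rounding is monotone and unbiased, so $|\omega_e|$ has mean $|\zeta_e|$. We may therefore choose $U$ so that $\|\omega\|_1\le\|\zeta\|_1\le5\tau^3M$. Then $\omega/\tau$ is an integer vector of $\ell_1$ norm at most $5\tau^2M$. The number of such vectors is at most

$$\tau^{-5\tau^2M}\sum_{x\in\mathbb Z^M}\tau^{\|x\|_1}=\tau^{-5\tau^2M}\Big(\frac{1+\tau}{1-\tau}\Big)^M\le e^{5\tau M}.$$

Obtain $\Delta$ from $\omega$ by subtracting $\tau$ on each edge that leads to a pruned candidate. Given $\mathcal B$, there are at most $e^{5\tau M}$ possibilities for $\Delta$, and

$$\|\Delta\|\le(5\tau^3+2\tau)\sqrt M\le4\tau\sqrt M.$$

The subtraction lowers each pruned candidate by $\tau$ and leaves kept nodes unchanged. By (7), under $\xi^0+\Delta$ each kept candidate strictly outscores each pruned one at its level. Also by (7), any difference of two cutoffs changes by at most $\tau\le\gamma$, so every $\gamma$-stall becomes a 0-stall. Hence $\xi^0+\Delta\in\mathcal C_{\mathcal B}$.

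*Step 4: summing.* For fixed $w_0$, $\mathcal B$ and $\Delta$, the vector $\xi^0$ is standard Gaussian. When $\|x\|\le4\sqrt M$ and $\|\Delta\|\le4\tau\sqrt M$, the ratio of the Gaussian densities at $x$ and at $x+\Delta$ is $e^{x\cdot\Delta+\|\Delta\|^2/2}\le e^{20\tau M}$. Therefore

$$\Pr\big(\|\xi^0\|\le4\sqrt M,\ \xi^0+\Delta\in\mathcal C_{\mathcal B}\big)\le e^{20\tau M}\Pr(g_E\in\mathcal C_{\mathcal B}).$$

Sum over $\Delta$, then over $\mathcal B$ using (5), and then over $w_0$. The probability that (6) holds and some unit vector has too many stalls is at most

$$(3/\tau^3)^d\,e^{25\tau M}\,2^Ne^{-c_1bN}\le(3/\tau^3)^d\,2^Ne^{-c_1bN/2}.$$

Since $\tau$ and $c_1$ do not depend on $b$, this is at most $e^{-N}$ for large $b_0$. □

*Proof of Theorem 2(b).* Choose $\kappa$ with $2\kappa v+5\sqrt{2\kappa A}\le\gamma$. Assume the conclusions of Lemmas 4 and 5, and let $w$ be any unit vector.

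We first bound how far a cutoff can fall. For $L\le j<T$, define $x_{ij}\ge0$ so that $bx_{ij}^2$ is the sum of the squared scores of the $Ab$ edges leaving $B_{ij}$. Fewer than $b$ of these edges score below $-x_{ij}$. Since $A\ge2$, at least $b$ candidates score at least $\theta_{ij}-x_{ij}$. So

$$\theta_{i,j+1}\ge\theta_{ij}-x_{ij},\qquad\sum_{i,j}x_{ij}^2\le25M/b=25AN.$$

In tree $i$, move from depth $u_i$ to depth $T$ as follows. If $j\le T-k$ and $(i,j)$ is not a $\gamma$-stall, jump ahead by some $u\le k$ over which the cutoff gains at least $pu-\gamma\ge(p-\gamma)u$. Otherwise take a single step.

For large $T$ there are at most $\kappa N+km\le2\kappa N$ single steps in all. Each falls short of the rate $p-\gamma$ by at most $v+x_{ij}$. By Cauchy–Schwarz, the total shortfall is at most $(2\kappa v+5\sqrt{2\kappa A})N\le\gamma N$. Together with Lemma 4, this gives

$$\sum_i\theta_{iT}\ge\sum_i\big(pu_i+(p-\gamma)(T-u_i)\big)-2\gamma N\ge(\rho-4\gamma)N\ge(s+2\gamma)N.\tag{8}$$

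If $w$ were consistent, each target would score at least its cutoff, so

$$\sum_i\theta_{iT}\le\sum_iS_{\Phi w}(n^*_{iT})=w\cdot\Phi^\top\mathbf 1\le\|\Phi^\top\mathbf 1\|.$$

The vector $\Phi^\top\mathbf 1$ is Gaussian, with mean $\mu Ne_1$ and covariance $N$ times the identity. Its expected norm is at most $\sqrt{\mu^2N^2+dN}\le sN+\sqrt N$. With high probability its norm is therefore at most $(s+\gamma)N$, contradicting (8).

Consistency is unchanged by positive scaling, and $w=0$ is not consistent. So no vector is consistent. □

## 7 Comparing Beam Widths

All statements in this section concern the model of Section 2 and follow from Theorems 1 and 2.

**Search Versus Features.** When $\mu=0$, a fixed nonzero vector keeps a given target with probability $b/A^T$, by symmetry. The threshold $d=2m\ln(A^T/b)$ thus amounts to two features for each nat of information needed to single out the training plans. Greedy search pays strictly less per nat, since $\alpha_1(0)<2\ln A$. All widths with $b\to\infty$ and $\ln b=o(T)$ have the same threshold to first order.

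**Weak Heuristics.** If $\mu^2<2\ln A-\alpha_1(0)$, these widths need strictly more features than greedy search. For $A=2$ and $\mu=0$ the thresholds are as follows.

| Beam width | Features per training step |
|---|---|
| $b=1$ | $1/2$ |
| $b\to\infty$ with $\ln b=o(T)$ | $2\ln2\approx1.386$ |
| $b=\lfloor 2^{xT}\rfloor$, fixed $0<x<1$, $T\to\infty$ | $2(1-x)\ln2$ |

The last row matches the first at $x=1-1/(4\ln2)\approx0.639$.

In particular, the widths at which a training set can be fitted need not form an interval. Take $A=2$, $\mu=0$, $\alpha=1$ and $T\to\infty$. Each of the following has probability tending to one.

- LaSO\* converges at width 1.
- At any given width between $b_0$ and $2^{0.27T}$, no consistent vector exists.
- At any given width above $2^{0.29T}$, LaSO\* converges again.

**Strong Heuristics.** If $\mu^2\ge2\ln A$, the order reverses. Every fixed $\alpha>0$ suffices for a wide enough beam, while greedy search needs $\alpha\ge\alpha_1(\mu)>0$. Here search does replace learning, as Xu *et al.* suggested. For $A=2$, the value $\mu=\sqrt{2\ln2}$ is also the known threshold for detecting a planted path in a binary tree [Arias-Castro *et al.*, 2008].

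**LaSO\* Versus Other Learners.** For wide beams, three events share one threshold: a consistent vector exists, a suitable beam margin exists, and LaSO\* converges after polynomially many mistakes. So no other method of choosing the weights can fit the plans with asymptotically fewer features per step.

## 8 Summary and Future Work

On complete trees with additive Gaussian features, we determined to first order how many features a wide beam needs to fit its training plans, and showed that LaSO\* succeeds with that many. Widening the beam helps when the features already identify the plans well. When the plans are largely arbitrary, a wide beam of subexponential width finds better-scoring paths than greedy search does, and the learner needs more features to keep the plans ahead of them.

The constant $b_0$ in our proof is large, and we have not determined the thresholds at small widths such as 2 or 10. We do not know whether they increase monotonically from the greedy value. Our results concern exact fitting and say nothing about performance on new problems. The model also omits merging paths and discrete features, so it makes no prediction about particular planning benchmarks. A natural next case is a search space of commuting actions, where the arbitrary part of a plan is the order of its steps.
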